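\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[title]{appendix}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
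\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\scrD}{\mathscr{D}}
\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrW}{\mathscr{W}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{One Product per Slater Determinant: The Amortized Complexity of Antisymmetric Tensor Product Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonzero antisymmetric tensor product function (TPF) of $N$ particles must have exponentially many terms. We ask whether this price is paid again for each Slater determinant, or whether determinants can share their terms. Let $\rho(N,K)$ be the least number of product functions whose span contains all $\binom KN$ determinants formed from $K$ basis functions. We prove that $\rho(N,K)\ge K^N/N!$ for all $K\ge N$, and that $\rho(N,K)\le(1+\eps)\binom KN$ once $K\ge(N/\eps)^{C\log N}$, where $C$ is an absolute constant. Thus the cost per determinant is at least exponential when $K=O(N)$, but tends to one as the basis grows. In these large bases, the TPF rank of a generic antisymmetric function is at most $(1+\eps)N^2$ times the least number of determinants that represent it. For an explicit family of functions, this ratio tends to exactly $N$. The construction computes the sign of a permutation with a sorting network and pays for the comparators by rectangular matrix multiplication.
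\end{abstract}

\section{Introduction}

Separation of variables is a standard way to make high-dimensional functions tractable. A tensor product function (TPF) with $p$ terms has the form
\[
f(\boldsymbol r_1,\dots,\boldsymbol r_N)=\sum_{s=1}^p\psi_{s1}(\boldsymbol r_1)\cdots\psi_{sN}(\boldsymbol r_N),
\]
and the least possible $p$ is its TPF rank. In computations, the factors come from a space of some finite dimension $K$, spanned by a discretization basis or by the hidden neurons of a tensor neural network (TNN).

Fermionic wave functions are antisymmetric, and this is expensive for TPFs. Wang, Hu and Liu \cite{WHL} show that every nonzero antisymmetric TPF has rank at least that of the $N$-th order determinant tensor $\bE$. Their estimate $\rank(\bE)\ge\binom N{\lfloor N/2\rfloor}$ comes from Derksen \cite{Derksen}. The strongest published bounds that we know of are
\begin{equation}\label{eq:known}
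\frac{N^N}{N!}\le\rank(\bE)\le B_N-2^{N-1}+N+1,
\end{equation}
where $B_N$ is the Bell number. The lower bound is due to Han, Ju and Kim \cite{HJK}. The upper bound is due to Ju, Choi and Kim \cite{JCK}, who refine a formula of Houston, Goucher and Johnston \cite{HGJ}.

These bounds concern one Slater determinant, whereas a correlated wave function combines many. The upper bounds in \cite[Remark 2.3 and Corollary 3.2]{WHL} expand each determinant separately, so that the exponential cost multiplies the number of determinants. The lower bound charges this cost only once. This leaves a basic question:
\begin{quote}
\emph{How many product functions are needed per determinant when the determinants may share them?}
\end{quote}
To make it precise, let $\rho(N,K)$ be the least number of product functions whose span contains all $\binom KN$ basis determinants. Separate expansion, together with an observation in the proof of \cite[Theorem 14]{HGJ}, gives
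\begin{equation}\label{eq:previous}
\binom KN+1\le\rho(N,K)\le\rank(\bE)\binom KN\qquad(K\ge N\ge2).
\end{equation}

For two particles, sharing is easy. The identity
\[
\be_i\otimes\be_j-\be_j\otimes\be_i=(\be_i+\be_j)\otimes(\be_j-\be_i)+\be_i\otimes\be_i-\be_j\otimes\be_j
\]
uses one new product for each determinant and $K$ common corrections. Solomonik and Demmel \cite{SD} use corrections of this kind for bilinear contractions of symmetric tensors. For $N\ge3$, the direct analogue would require a matrix with $\prod_j a_{j\pi(j)}=\sgn(\pi)$ for every permutation $\pi$. This is ruled out by the classical obstruction in P\'olya's problem of converting permanents into determinants. For $N=3$, the product of all nine entries would be $1$ when computed from the even permutations, and $-1$ when computed from the odd ones. We know of no previous study of $\rho(N,K)$ for $N\ge3$ and growing $K$.

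\vskip 0.2cm

\textbf{Contributions.} We show that the answer in large bases is one product per determinant, for every $N$. More precisely,
\[
\frac{K^N}{N!}\le\rho(N,K)\le(1+\eps)\binom KN,
\]
where the first inequality holds for all $K\ge N$ (Theorem \ref{the:lower}) and the second for $K\ge(N/\eps)^{C\log N}$ (Theorem \ref{the:upper}). The upper bound is our main result. It removes the entire factor $\rank(\bE)$ from Eq.~\eqref{eq:previous}, although no product function is antisymmetric. The lower bound extends the argument of \cite{HJK} and shows that a bounded cost per determinant requires $K=\Omega(N^2)$. The limit one also holds for every other permutation symmetry type (Corollary \ref{cor:spin}).

Sharing also occurs within a single function. In a large basis, a generic antisymmetric function needs at most $(1+\eps)N^2$ terms per determinant of its shortest Slater expansion (Corollary \ref{cor:single}). For approximation to arbitrary accuracy, $13N$ terms per determinant suffice (Theorem \ref{the:border}). For an explicit family, the exact cost per determinant tends to $N$ (Theorem \ref{the:example}).

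\vskip 0.2cm

\textbf{Organization.} Section \ref{sec:pre} defines the ranks and collects three tools. Section \ref{sec:main} proves the bounds on $\rho(N,K)$ and applies them to individual functions. Section \ref{sec:discussion} discusses their scope. Appendix \ref{sec:app} proves the matrix multiplication estimate that we use.

\vskip 0.2cm

\textbf{Notations.} We write $[n]:=\{1,\dots,n\}$, and $\log$ is the logarithm to base two. Vectors and tensors are set in bold, and $\be_k$ is a standard unit vector. The symmetric group on $[N]$ is $\calS_N$. Vector spaces are complex and finite-dimensional. A product $\bigotimes_{j\in J}$ is taken in increasing order of $j$. A property is generic if it holds outside a proper algebraic subset.

\section{Preliminaries}\label{sec:pre}

We first extend the TPF rank from functions to spaces of functions. We then introduce the antisymmetric objects and the tools for the construction.

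\subsection{Tensor Product Functions and Joint Rank}

Let $\calF_K(\Omega)$ be a $K$-dimensional space of functions on a domain $\Omega$. A choice of basis identifies $\bigotimes^N\calF_K(\Omega)$ with $\bigotimes^N\C^K$, and the TPF rank with the canonical polyadic rank \cite[Theorem 3.1]{WHL}. We therefore work with tensors, and call $\bx_1\otimes\cdots\otimes\bx_N$ a \emph{product}.

\begin{Def}[Joint rank]
The joint rank $\rank(W)$ of a subspace $W\subseteq\bigotimes_{j=1}^NV_j$ is the least number of products whose span contains $W$. For a tensor $\bX$, we write $\rank(\bX):=\rank(\C\bX)$.
\end{Def}

A \emph{local map} is a tensor product of linear maps, one on each factor. For $\bX\in\bigotimes_jV_j$ and $\bY\in\bigotimes_jV_j'$, the Kronecker product $\bX\boxtimes\bY$ is $\bX\otimes\bY$ regarded as an element of $\bigotimes_j(V_j\otimes V_j')$. The Kronecker product of two subspaces is the span of the Kronecker products of their elements. Taking images and products of spanning sets gives the following rules.

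\begin{prop}\label{prop:rules}
Local maps do not increase the joint rank. The joint rank is submultiplicative under Kronecker products, and under tensor products of subspaces on disjoint sets of factors.
\end{prop}

For $\bT\in\bigotimes_{c=1}^MV_c$ and an integer $q\ge1$, we set
\[
\bT[q]:=\spn\big\{\bT\boxtimes(\be_{i_1}\otimes\cdots\otimes\be_{i_M}):\bi\in[q]^M\big\}\subseteq\bigotimes_{c=1}^M(V_c\otimes\C^q).
\]
This space is spanned by $q^M$ copies of $\bT$.

\subsection{Antisymmetric Tensors and Slater Rank}

The Slater determinant with orbitals $\bx_1,\dots,\bx_N\in\C^K$ is
\[
\bx_1\wedge\cdots\wedge\bx_N:=\sum_{\pi\in\calS_N}\sgn(\pi)\,\bx_{\pi(1)}\otimes\cdots\otimes\bx_{\pi(N)}.
\]
The space $\calA_{N,K}$ of antisymmetric tensors has the basis $\bE_{\bk}:=\be_{k_1}\wedge\cdots\wedge\be_{k_N}$, where $1\le k_1<\cdots<k_N\le K$. Our main object is
\[
\rho(N,K):=\rank(\calA_{N,K}).
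\]
For $\bY\in\calA_{N-1,K}$, let $\bx\otimes_j\bY$ be the tensor with $\bx$ in position $j$ and $\bY$ in the remaining positions. The Laplace expansion reads
\begin{equation}\label{eq:laplace}
\bx\wedge\bY=\sum_{j=1}^N(-1)^{j-1}\,\bx\otimes_j\bY.
\end{equation}

\begin{Def}[Slater rank]
The Slater rank $\srank(\bX)$ of $\bX\in\calA_{N,K}$ is the least number of Slater determinants, with arbitrary orbitals, whose sum is $\bX$.
\end{Def}

This is also known as the skew-symmetric or Grassmann rank. Antisymmetrizing a decomposition into products, and expanding determinants separately, give
\begin{equation}\label{eq:sandwich}
\srank(\bX)\le\rank(\bX)\le\rank(\bE)\cdot\srank(\bX).
\end{equation}

\subsection{Matrix Multiplication, Sorting Networks and Tur\'an Systems}

Let $\bI_n:=\sum_{r=1}^n\be_r\otimes\be_r$. The joint rank of $\bI_n[q]$ is the bilinear complexity of multiplying a $q\times n$ matrix by an $n\times q$ matrix. Brockett and Dobkin \cite{BD} discovered that about one multiplication per output entry suffices when $n$ is very small. Coppersmith \cite{Coppersmith}, building on Sch\"onhage \cite{Schonhage}, allowed $n$ to be a small power of $q$ at the price of logarithmic factors. We use the following form of their phenomenon. It is only a tool here, and a proof is included in Appendix \ref{sec:app}.

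\begin{lem}\label{lem:mm}
There is an absolute integer $a\ge1$ such that, for every power of two $n\ge2$,
\[
\rank\big(\bI_n[n^a]\big)\le(1+1/n)\,n^{2a}.
\]
\end{lem}

A \emph{comparator} on wires $c<c'$ exchanges their values if the value on $c$ is larger. A \emph{sorting network} of depth $D$ is a fixed sequence of $D$ layers, each consisting of comparators on disjoint pairs of wires, that sorts every input.

\begin{lem}[Ajtai, Koml\'os and Szemer\'edi \cite{AKS}]\label{lem:aks}
There is an absolute constant $C_1\ge1$ such that, for every $M\ge2$, some sorting network on $M$ wires has depth at most $C_1\log M$.
\end{lem}

The last tool is needed only for Theorem \ref{the:border}.

\begin{lem}[{Pikhurko \cite[Theorem 1.1]{Pikhurko}}]\label{lem:turan}
For $b\ge N\ge2$, there is a family of at most $\frac{6.239}N\binom b{N-1}$ subsets of $[b]$, each of size $N-1$, such that every $N$-element subset of $[b]$ contains one of them.
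\end{lem}

\section{Main results}\label{sec:main}

We first prove a lower bound on $\rho(N,K)$ for all basis sizes. We then match it asymptotically and turn to individual functions.

\subsection{Lower Bound on the Joint Rank of Antisymmetric Functions}

The following proof uses the recursive Koszul flattening of Han, Ju and Kim, whose Theorem 4.2 in \cite{HJK} treats $K=N$. Their factorization of the flattening carries over to every $K$.

\begin{The}\label{the:lower}
For $K\ge N\ge1$,
\[
\rho(N,K)\ge\frac{K^N}{N!}\ge\exp\Big(\frac{N(N-1)}{2K}\Big)\binom KN.
\]
\end{The}

\begin{proof}
Write $\ext^j$ for the $j$-th exterior power of $\C^K$, with its standard inner product, and $\scrE_k$ for exterior multiplication by $\be_k$. These operators anticommute and satisfy $\scrE_k^*\scrE_l+\scrE_l\scrE_k^*=\delta_{kl}$. The operator $\mathscr N:=\sum_k\scrE_k\scrE_k^*$ equals $j$ on $\ext^j$. Put $P:=\bigotimes_{j=1}^N\ext^{j-1}$ and $Q:=\bigotimes_{j=1}^N\ext^j$. For $\bX\in\bigotimes^N\C^K$, define
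\[
\scrW(\bX):=\sum_{\bk\in[K]^N}\bX(\bk)\,\scrE_{k_1}\otimes\cdots\otimes\scrE_{k_N}:P\to Q.
\]
Exterior multiplication by a nonzero vector has rank $\binom{K-1}{j-1}$ on $\ext^{j-1}$. Hence $\scrW(\bX)$ has rank at most $\prod_j\binom{K-1}{j-1}$ when $\bX$ is a product.

We claim that the images of the maps $\scrW(\bX)$ with $\bX\in\calA_{N,K}$ span $Q$. Set $\scrD:=\sum_k\scrE_k^*\otimes\scrE_k$ and $\mathscr R:=\sum_{k,l}\scrE_l\scrE_k^*\otimes\scrE_k\scrE_l^*$. The relations above give
\[
\scrD^*\scrD=\mathscr N\otimes1-\mathscr R,\qquad\scrD\scrD^*=1\otimes\mathscr N-\mathscr R.
\]
Thus $\scrD^*\scrD=1+\scrD\scrD^*$ on $\ext^j\otimes\ext^{j-1}$. It follows that $\scrD$ maps this space injectively, and hence bijectively, onto $\ext^{j-1}\otimes\ext^j$.

Start from $\ext^N\otimes P$. For $j=N,N-1,\dots,1$, apply $\scrD$ to the leading factor, which is then $\ext^j$, and the $j$-th factor of $P$. The composition is a bijection onto $\ext^0\otimes Q=Q$. It sends $\omega\otimes\xi$ to $\scrW(\bX_\omega)\xi$, where $\bX_\omega(\bk):=\scrE_{k_1}^*\cdots\scrE_{k_N}^*\omega$ is antisymmetric. This proves the claim.

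If the span of $p$ products contains $\calA_{N,K}$, then the images of the corresponding $p$ maps also span $Q$. Therefore
\[
p\ge\prod_{j=1}^N\frac{\binom Kj}{\binom{K-1}{j-1}}=\frac{K^N}{N!}=\binom KN\prod_{i=0}^{N-1}\Big(1-\frac iK\Big)^{-1}.
\]
The second inequality in the statement follows from $1-x\le e^{-x}$.
\end{proof}

\subsection{Upper Bound on the Joint Rank of Antisymmetric Functions}

The construction has three steps. We first generate the signs cheaply, using tensors whose factors correspond to orbitals. We then convert these into tensors whose factors correspond to particles. Finally, we cover the basis by blocks.

For later use, we allow $M\le N$ orbitals and $N$ particle positions; the main case is $M=N$. Call $\bT\in\bigotimes^M\C^N$ a \emph{sign tensor} if, whenever $j_1,\dots,j_M$ are distinct, $\bT(j_1,\dots,j_M)$ is the sign of the permutation that sorts them. Its other entries are unrestricted.

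\begin{lem}\label{lem:sign}
Let $1\le M\le N$ and $N\ge2$, and suppose that there is a sorting network of depth $D$ on $M$ wires. Let $n\ge N^2$ be a power of two, and put $q:=n^{aD}$. Then some sign tensor $\bT$ satisfies
\[
\rank(\bT[q])\le(1+1/n)^{MD}q^M.
\]
\end{lem}

\begin{proof}
Let $\bT_D$ be the tensor with all entries equal to one, which is a product. For $\delta=D,\dots,1$, define
\[
\bT_{\delta-1}(\bj):=(-1)^{\kappa}\,\bT_\delta(\bj'),
\]
where layer $\delta$ turns the input $\bj$ into $\bj'$ by making $\kappa$ exchanges. Then $\bT_0(\bj)$ records the parity of the number of exchanges that sort $\bj$. Hence $\bT:=\bT_0$ is a sign tensor.

The tensor $\bT_{\delta-1}$ is obtained from $\bT_\delta$ by applying, for each comparator of layer $\delta$, a linear operator on the two corresponding factors. Since $n\ge N^2$, this operator can be written as $\sum_{r=1}^n\mathscr P_r\otimes\mathscr Q_r$, with $\mathscr P_r$ and $\mathscr Q_r$ acting on $\C^N$. It can therefore be realized by taking the Kronecker product with $\bI_n$ on these two factors and then applying the maps
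\begin{equation}\label{eq:gate}
\bv\otimes\be_r\mapsto\mathscr P_r\bv,\qquad\bv\otimes\be_r\mapsto\mathscr Q_r\bv.
\end{equation}

Let $U_\delta$ be the tensor product of one copy of $\bI_n[n^a]$ for each comparator of layer $\delta$ and one copy of $\C^{n^a}$ for each unused wire. By Lemma \ref{lem:mm},
\[
\rank(U_\delta)\le(1+1/n)^Mn^{aM}.
\]
For every $q'\ge1$, the maps in Eq.~\eqref{eq:gate}, extended by the identity on all other indices, send $\bT_\delta[q']\boxtimes U_\delta$ onto $\bT_{\delta-1}[q'n^a]$. Starting from $\rank(\bT_D[1])=1$ and applying Proposition \ref{prop:rules} once for each layer gives the result.
\end{proof}

The next lemma exchanges the roles of orbitals and particles. It uses the inclusion--exclusion behind Ryser's formula for the permanent \cite{Ryser}. This would ordinarily cost a factor $2^M$. An additional index $u\in[\ell]$ lets the correction terms be shared, which reduces the factor to $(1+1/\ell)^M$.

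\begin{lem}\label{lem:transpose}
Let $1\le M\le N$, $\bT\in\bigotimes^M\C^N$, and $L=q\ell$ with positive integers $q,\ell$. Let $\bv_{c,\alpha}\in\C^K$ be arbitrary vectors, for $c\in[M]$ and $\alpha\in[L]$. There is a list of at most $\rank(\bT[q])(\ell+1)^M$ tuples $(\bx_{s1},\dots,\bx_{sN})$ of vectors in $\C^K$ with the following property. For every $M$-element set $J\subseteq[N]$ and all $\alpha_1,\dots,\alpha_M\in[L]$, the span of the products $\bigotimes_{j\in J}\bx_{sj}$ contains
\begin{equation}\label{eq:target}
\sum_{\substack{\pi:J\to[M]\\ \text{bijective}}}\bT\big(\pi^{-1}(1),\dots,\pi^{-1}(M)\big)\bigotimes_{j\in J}\bv_{\pi(j),\alpha_{\pi(j)}}.
\end{equation}
If $\bT$ is a sign tensor, this tensor equals $\bv_{1,\alpha_1}\wedge\cdots\wedge\bv_{M,\alpha_M}$.
\end{lem}

\begin{proof}
Identify $[L]$ with $[q]\times[\ell]$. It suffices to treat the vectors
\[
\bv_{c,(i,u)}=\be_c\otimes\be_i\otimes\be_u\in\C^M\otimes\C^q\otimes\C^\ell,
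\]
because a linear map sends them to any prescribed vectors.

Let $R:=\rank(\bT[q])$, and choose products $\bigotimes_{c=1}^M\by_c^\sigma$, $\sigma\in[R]$, whose span contains $\bT[q]$. Write $\by_c^\sigma=\sum_{j=1}^N\be_j\otimes\by_{c,j}^\sigma$ with $\by_{c,j}^\sigma\in\C^q$. For each $\bi\in[q]^M$, there are scalars $\lambda_\sigma$, independent of $\bj$, such that
\begin{equation}\label{eq:slices}
\sum_{\sigma=1}^R\lambda_\sigma\bigotimes_{c=1}^M\by_{c,j_c}^\sigma=\bT(\bj)\bigotimes_{c=1}^M\be_{i_c},\qquad\forall~\bj\in[N]^M.
\end{equation}
Our list is indexed by $s=(\sigma,\bu)\in[R]\times\{0,1,\dots,\ell\}^M$, and its vectors are
\[
\bx_{(\sigma,\bu),j}:=\sum_{c:\,u_c\ne0}\be_c\otimes\by_{c,j}^\sigma\otimes\be_{u_c},\qquad j\in[N].
\]

Fix $J$ and $\alpha_c=(i_c,u_c)\in[q]\times[\ell]$ for $c\in[M]$. For $S\subseteq[M]$, let $\bu^S$ agree with $\bu$ on $S$ and vanish elsewhere. Expanding $\bigotimes_{j\in J}\bx_{(\sigma,\bu^S),j}$ gives one term for each map $\pi:J\to S$. In the alternating sum over $S$, only the maps onto $[M]$ survive, and these are bijections because $|J|=M$. Hence
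\[
\sum_{S\subseteq[M]}(-1)^{M-|S|}\bigotimes_{j\in J}\bx_{(\sigma,\bu^S),j}
=\sum_{\substack{\pi:J\to[M]\\ \text{bijective}}}\ \bigotimes_{j\in J}\big(\be_{\pi(j)}\otimes\by_{\pi(j),j}^\sigma\otimes\be_{u_{\pi(j)}}\big).
\]
Multiply by $\lambda_\sigma$ and sum over $\sigma$. For each $\pi$, apply Eq.~\eqref{eq:slices} with $j_c=\pi^{-1}(c)$, reordering the factors on both of its sides in the same way. The result is the tensor in Eq.~\eqref{eq:target}.

For a sign tensor, the coefficient in Eq.~\eqref{eq:target} is $\sgn(\pi)$ once $J$ is identified with $[M]$ in increasing order. This proves the last assertion.
\end{proof}

We can now prove the main theorem.

\begin{The}\label{the:upper}
There is an absolute constant $C$ with the following property. If $N\ge2$, $0<\eps\le1$ and $K\ge(N/\eps)^{C\log N}$, then
\[
\rho(M,K)\le(1+\eps)\binom KM,\qquad\forall~1\le M\le N.
\]
In particular, $\rho(N,K)/\binom KN\to1$ as $K\to\infty$, for every fixed $N$.
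\end{The}

\begin{proof}
By Lemma \ref{lem:aks}, there is a sorting network on $M$ wires of depth $D$, where $1\le D\le C_1\log N$. For $M=1$, take one empty layer. Let $n$ be the least power of two with $n\ge6N^2D/\eps$, and set
\[
q:=n^{aD},\qquad\ell:=n,\qquad L:=q\ell.
\]
Since $N/\eps\ge2$, the number $n$ is at most an absolute power of $N/\eps$. Moreover, $12N^2L/\eps\le n^{aD+3}$. For a suitable absolute $C$, the hypothesis therefore implies
\begin{equation}\label{eq:Klarge}
K\ge12N^2L/\eps.
\end{equation}

Partition $[K]$ into $b:=\lceil K/L\rceil$ nonempty blocks of size at most $L$. Consider a multiset $\{\calI_1,\dots,\calI_M\}$ of blocks. Let $\bv_{c,1},\dots,\bv_{c,L}$ run through the vectors $\be_k$ with $k\in\calI_c$, with repetitions if necessary. By Lemmas \ref{lem:sign} and \ref{lem:transpose}, one list of at most
\[
(1+1/n)^{MD}q^M(n+1)^M=(1+1/n)^{M(D+1)}L^M\le e^{\eps/6}L^M
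\]
tuples generates all determinants $\be_{k_1}\wedge\cdots\wedge\be_{k_M}$ with $k_c\in\calI_c$. It does so on every set $J$ of $M$ positions.

Join these lists over all $\binom{b+M-1}M$ multisets. Every basis determinant belongs to one of the multisets, so the resulting products on $J=[M]$ span a space containing $\calA_{M,K}$. To count them, note that
\[
L^M\binom{b+M-1}M\le\frac{(K+NL)^M}{M!},\qquad\binom KM\ge\frac{(K-N)^M}{M!}.
\]
By Eq.~\eqref{eq:Klarge}, the ratio of the two right-hand sides is at most $\exp(4N^2L/K)\le e^{\eps/3}$. The total length is thus at most
\begin{equation}\label{eq:count}
e^{\eps/6}L^M\binom{b+M-1}M\le e^{\eps/2}\binom KM\le(1+\eps)\binom KM.
\end{equation}
The limit follows because $\rho(N,K)\ge\dim\calA_{N,K}=\binom KN$.
\end{proof}

\begin{remark}
All vectors and coefficients in this construction, including those in Appendix \ref{sec:app}, can be taken rational. Theorem \ref{the:upper} therefore also holds for real-valued TPFs.
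\end{remark}

The sorting network serves only to keep $K$ small. Without it, we obtain the same limit for any permutation symmetry, such as that of the spatial part of a wave function with prescribed total spin.

\begin{cor}\label{cor:spin}
Fix $N\ge2$ and a nonzero element $\mathscr Y$ of the group algebra $\C[\calS_N]$, acting on $\bigotimes^N\C^K$ by permuting the factors. Its image $W_K$ satisfies $\rank(W_K)/\dim W_K\to1$ as $K\to\infty$.
\end{cor}

\begin{proof}
Let $n\ge N$ be a power of two, and put $q:=n^{a(N-1)}$ and $L:=qn$. Every $\bT\in\bigotimes^N\C^N$ is the image, under a local map, of
\[
\bY:=\sum_{r_2,\dots,r_N\in[n]}\be_{(r_2,\dots,r_N)}\otimes\be_{r_2}\otimes\cdots\otimes\be_{r_N}.
\]
The space $\bY[q]$ is the Kronecker product, over $c=2,\dots,N$, of the spaces having $\bI_n[n^a]$ on the factors $1,c$ and $\C^{n^a}$ on each other factor. Hence $\rank(\bT[q])\le(1+1/n)^{N-1}q^N$.

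The operator $\mathscr Y$ preserves the multiset of indices of a product of unit vectors. The part of $W_K$ with indices $k_1<\cdots<k_N$ has a basis
\[
\sum_{\pi\in\calS_N}\bT_\nu\big(\pi^{-1}(1),\dots,\pi^{-1}(N)\big)\bigotimes_{j=1}^N\be_{k_{\pi(j)}},\qquad\nu\in[\mu],
\]
where $\mu\ge1$ and the tensors $\bT_\nu$ depend only on $\mathscr Y$. In particular, $\dim W_K\ge\mu\binom KN$.

Partition $[K]$ into $\lceil K/L\rceil$ intervals of length at most $L$. Apply Lemma \ref{lem:transpose} with $M=N$ and $\ell=n$ to each $\bT_\nu$ and each increasing choice of $N$ distinct intervals. Then add all products of unit vectors having two indices in one interval. This gives
\[
\rank(W_K)\le\mu(1+1/n)^{2N}\frac{(K+L)^N}{N!}+N^2LK^{N-1}.
\]
Divide by $\dim W_K$, let $K\to\infty$, and then let $n\to\infty$.
\end{proof}

\subsection{Representation Complexity of Individual Antisymmetric Functions}

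We now compare the TPF rank of one function with its Slater rank. For a single determinant, their ratio is at least $N^N/N!$. For a generic function in a large basis, it is at most quadratic in $N$. Throughout this subsection, $C$ is the constant of Theorem \ref{the:upper}.

\begin{cor}\label{cor:single}
Let $N\ge2$, $0<\eps\le1$ and $K\ge(N/\eps)^{C\log N}$. Every $\bX\in\calA_{N,K}$ satisfies $\rank(\bX)\le(1+\eps)\binom K{N-1}$. A generic $\bX\in\calA_{N,K}$ satisfies
\[
\frac1{N^2}\binom K{N-1}\le\srank(\bX)\le\rank(\bX)\le(1+\eps)N^2\srank(\bX).
\]
\end{cor}

\begin{proof}
We have $\bX\in\calA_{N-1,K}\otimes\C^K$. If the span of the products $\bY_1,\dots,\bY_p$ contains $\calA_{N-1,K}$, then $\bX=\sum_s\bY_s\otimes\bw_s$ for some vectors $\bw_s$. Thus $\rank(\bX)\le\rho(N-1,K)$, and Theorem \ref{the:upper} gives the first assertion.

The Slater determinants form the affine cone over a Grassmannian, which has dimension $N(K-N)+1\le N(K-N+1)$. Sums of $r$ determinants therefore lie in an algebraic set of dimension at most $rN(K-N+1)$. It follows that, generically,
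\[
\srank(\bX)\ge\frac{\binom KN}{N(K-N+1)}=\frac1{N^2}\binom K{N-1}.
\]
Combining this with the first assertion and Eq.~\eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{remark}
Consider a TNN with one subnetwork per particle, in which all subnetworks have the same hidden layers and a linear output layer. Let the last hidden layer, together with the constant function, span $\calF_K(\Omega)$, with $K$ as in Corollary \ref{cor:single}. The proof shows that $(1+\eps)\binom K{N-1}$ outputs suffice, and that the first $N-1$ subnetworks can be fixed in advance. The output weights of the last subnetwork alone then reach every antisymmetric function in $\bigotimes^N\calF_K(\Omega)$.
\end{remark}

Allowing an arbitrarily small error saves another factor of order $N$ in the bound.

\begin{The}\label{the:border}
Let $N\ge3$ and $K\ge(100N^2)^{C\log N}$. Every $\bX\in\calA_{N,K}$ is a limit of tensors of rank at most $\frac{13}N\binom K{N-1}$. For generic $\bX$, this number is at most $13N\srank(\bX)$.
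\end{The}

\begin{proof}
Use the construction in the proof of Theorem \ref{the:upper} with $M=N-1$ and $\eps=1/(100N)$. By Eq.~\eqref{eq:Klarge}, the number of blocks satisfies $b\ge1200N^3$. Keep only the lists for the following multisets of $N-1$ blocks: the members of the family in Lemma \ref{lem:turan}, and all multisets with a repeated block. Since $N\ge3$, every multiset of $N$ blocks contains a retained multiset.

Among all multisets of $M$ blocks, the proportion with a repetition is
\[
1-\prod_{i=0}^{M-1}\frac{b-i}{b+i}\le\frac{N^2}b\le\frac{0.001}N.
\]
We have therefore retained a proportion of at most $6.24/N$. By Eq.~\eqref{eq:count}, the retained lists contain $p\le\frac{6.5}N\binom K{N-1}$ tuples $(\bx_{s1},\dots,\bx_{sN})$ in total.

Each basis determinant of order $N$ can be written as $\pm\be_k\wedge\bY$, where $\bY$ is a basis determinant belonging to a retained multiset. For every $j$, Lemma \ref{lem:transpose} with $J=[N]\setminus\{j\}$ places $\bY$ in the span of the products $\bigotimes_{i\ne j}\bx_{si}$. By Eq.~\eqref{eq:laplace} and linearity, there are vectors $\bw_{sj}$ such that
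\[
\bX=\sum_{s=1}^p\sum_{j=1}^N\bw_{sj}\otimes_j\Big(\bigotimes_{i\ne j}\bx_{si}\Big)
=\lim_{\tau\to0}\frac1\tau\sum_{s=1}^p\Big(\bigotimes_{j=1}^N(\bx_{sj}+\tau\bw_{sj})-\bigotimes_{j=1}^N\bx_{sj}\Big).
\]
The tensors under the limit have rank at most $2p$. The last assertion follows from Corollary \ref{cor:single}.
\end{proof}

Finally, we determine the asymptotic cost per determinant for an explicit family. In these functions, $N-1$ particles occupy a set of $m$ orbitals, and each of their configurations is paired with its own external orbital. The lower bounds use the standard substitution method; see, e.g., \cite{AFT}.

\begin{The}\label{the:example}
Let $N\ge2$, $m\ge N-1$, $r:=\binom m{N-1}$ and $K:=m+r$. Let $\bY_1,\dots,\bY_r$ be the basis determinants of $\calA_{N-1,m}$, and put $\bX_m:=\sum_{\nu=1}^r\be_{m+\nu}\wedge\bY_\nu$. Then
\[
\srank(\bX_m)=r,\qquad Nr\le\rank(\bX_m)\le N\rho(N-1,m).
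\]
Consequently, $\rank(\bX_m)/\srank(\bX_m)\to N$ as $m\to\infty$.
\end{The}

\begin{proof}
For each $j$, the tensor $\sum_\nu\be_{m+\nu}\otimes_j\bY_\nu$ has rank at most $\rho(N-1,m)$. Eq.~\eqref{eq:laplace} then gives the upper bound on $\rank(\bX_m)$.

For the lower bound, put $U:=\spn\{\be_1,\dots,\be_m\}$ and take any decomposition of $\bX_m$ into products. We successively apply a projection onto $U$ in each position. Suppose that this has been done in positions $1,\dots,j-1$. These projections fix $U$, so reducing position $j$ modulo $U$ gives
\[
(-1)^{j-1}\sum_{\nu=1}^r(\be_{m+\nu}+U)\otimes_j\bY_\nu.
\]
As the $\bY_\nu$ are linearly independent, the $j$-th factors of the surviving products must span $\C^K/U$. Choose $r$ of these factors that form a basis of a complement of $U$, and project onto $U$ along that complement in position $j$. This annihilates at least $r$ further products. After $N$ steps, we conclude that the decomposition had at least $Nr$ terms.

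Clearly $\srank(\bX_m)\le r$. For the converse, we show by induction on $t$ that every tensor
\[
\bX=\sum_{\nu=1}^t\bz_\nu\wedge\bY_\nu'+\bZ
\]
has Slater rank at least $t$. Here $\bz_1,\dots,\bz_t$ form a basis of a complement of $U$ in the ambient space, the $\bY_\nu'\in\calA_{N-1,m}$ are linearly independent, and $\bZ\in\calA_{N,m}$. The case $t=0$ is trivial. If $t\ge1$, then $\bX\notin\calA_{N,m}$, so any Slater expansion uses an orbital $\bz\notin U$. Changing the complement and its basis preserves the displayed form, and we may therefore assume that $\bz_t=\bz$. Projecting along $\bz$ onto $U\oplus\spn\{\bz_1,\dots,\bz_{t-1}\}$ in all positions annihilates at least one determinant. It leaves a tensor of the same form with $t-1$ in place of $t$, which completes the induction.

The limit now follows from Theorem \ref{the:upper}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:discussion}

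The exponential cost of antisymmetry established in \cite{WHL} is a minimum that every antisymmetric TPF must pay, but it need not be paid for each determinant. In a large basis, the whole antisymmetric space lies in the span of barely more products than its dimension. The same sharing keeps the TPF rank of a generic antisymmetric function within a polynomial factor of its Slater rank. In contrast, when $K=O(N)$, spanning the antisymmetric space costs exponentially many products per determinant.

These are statements about representation complexity. The constant $C$ in our proof is very large, and $\binom KN$ is itself enormous, so the construction is not a practical solver. It also gives no improvement of Eq.~\eqref{eq:known} for a single determinant.

Two quantitative gaps remain. First, the least $K\ge N$ with $\rho(N,K)\le2\binom KN$ lies between $\Omega(N^2)$ and $N^{O(\log N)}$. The logarithm in the exponent is the depth of the sorting network, and we do not know whether a basis of polynomial size suffices. Second, for a generic individual function and $K\to\infty$, we have located the ratio of TPF rank to Slater rank only between $1$ and $N^2$.

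\begin{appendices}
\section{Proof of Lemma \ref{lem:mm}}\label{sec:app}

We embed many independent matrix products into one convolution over a finite abelian group, in the spirit of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}. The unwanted terms will land on a small subset of the group.

For every integer $m\ge1$, there are $2^m$ binary words of length $8m$ with pairwise Hamming distances at least $2m$. Indeed, by Hoeffding's inequality, a ball of radius $2m$ contains at most a fraction $e^{-m}$ of all words, so the words can be chosen greedily.

Write $n=2^t$, and set
\[
\Sigma:=(\mathbb Z/2\mathbb Z)^8,\qquad G:=\Sigma^{8t},\qquad h:=512t,\qquad H:=\Sigma^h\times\Sigma^h,\qquad\Gamma:=G\times H.
\]
Choose a set $\mathcal C\subseteq\{0,1\}^{8t}$ of $n$ words with pairwise distances at least $2t$. Since $|G|=2^{64t}$, we can also choose words $w_\beta\in\{0,1\}^h$, for $\beta\in G$, with pairwise distances at least $h/4$.

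For a binary word $w$ and a word $i$ over $\Sigma$ of the same length, let $w\odot i$ agree with $i$ where $w$ equals one and vanish elsewhere. Let $\bar w$ be the complement of $w$. For $i,j\in\Sigma^h$, define
\[
\phi_\beta(i):=(w_\beta\odot i,\ \bar w_\beta\odot i),\qquad\psi_\beta(j):=(\bar w_\beta\odot j,\ w_\beta\odot j).
\]
Regard an element of $H$ as a sequence of $h$ pairs. The $s$-th pair of $\phi_\beta(i)+\psi_\beta(j)$ is $(i_s,j_s)$ or $(j_s,i_s)$, according to $w_\beta$. Thus $(i,j)\mapsto\phi_\beta(i)+\psi_\beta(j)$ is a bijection onto $H$. In contrast, each position where $w_\beta$ and $w_\gamma$ differ gives a pair of $\phi_\beta(i)+\psi_\gamma(j)$ that contains a zero.

Let $G_0\subseteq G$ consist of the words with at least $2t$ zero entries. Let $H_0\subseteq H$ consist of the elements in which at least $h/4$ pairs contain a zero. Union bounds over the sets of positions give
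\begin{equation}\label{eq:bad}
\frac{|G_0|}{|G|}\le2^{8t}(2^{-8})^{2t}=n^{-8},\qquad\frac{|H_0|}{|H|}\le2^h(2^{-7})^{h/4}\le n^{-8}.
\end{equation}

Take two vector spaces with bases $\bx_{\beta,i,r}$ and $\by_{\beta,j,r}$, where $\beta\in G$, $i,j\in\Sigma^h$ and $r\in\mathcal C$. We first bound the joint rank of the span of the $|\Gamma|$ tensors
\[
\bZ_{\beta,i,j}:=\sum_{r\in\mathcal C}\bx_{\beta,i,r}\otimes\by_{\beta,j,r}.
\]
Assign degrees in $\Gamma$ to the basis vectors by
\[
\deg\bx_{\beta,i,r}:=\big(\beta+r\odot\beta,\ \phi_\beta(i)\big),\qquad\deg\by_{\beta,j,r}:=\big(r\odot\beta,\ \psi_\beta(j)\big).
\]
The characters $\chi$ of $\Gamma$ take the values $\pm1$. By their orthogonality, for every $g\in\Gamma$,
\[
\bY_g:=\sum_{\deg\bx+\deg\by=g}\bx\otimes\by
=\frac1{|\Gamma|}\sum_\chi\chi(g)\Big(\sum_{\bx}\chi(\deg\bx)\,\bx\Big)\otimes\Big(\sum_{\by}\chi(\deg\by)\,\by\Big),
\]
where $\bx$ and $\by$ range over the two bases. Hence all the $\bY_g$ lie in the span of $|\Gamma|$ products.

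Let $g=(\beta,\phi_\beta(i)+\psi_\beta(j))$, and suppose that its two components lie outside $G_0$ and $H_0$, respectively. We claim that $\bY_g=\bZ_{\beta,i,j}$. Every term of $\bZ_{\beta,i,j}$ has degree $g$. Conversely, let $\bx_{\gamma,i',r}\otimes\by_{\gamma',j',r'}$ have degree $g$. Since the second component is outside $H_0$, we have $\gamma=\gamma'$. The first component is then $\gamma+r\odot\gamma+r'\odot\gamma$, which vanishes wherever $r$ and $r'$ differ. Since it is outside $G_0$, we have $r=r'$. It follows that $\gamma=\beta$, and then that $(i',j')=(i,j)$. This proves the claim.

The map $(\beta,i,j)\mapsto g$ is a bijection onto $\Gamma$. By Eq.~\eqref{eq:bad}, the claim covers all but at most $2n^{-8}|\Gamma|$ of the tensors $\bZ_{\beta,i,j}$. Each remaining tensor is a sum of $n$ products. The joint rank is therefore at most
\[
(1+2n^{-7})|\Gamma|\le(1+1/n)|\Gamma|.
\]

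Finally, put $q:=|\Gamma|^{1/2}=|G|^{1/2}|\Sigma|^h=n^{4128}$. Split $[q]$ into $|G|^{1/2}$ intervals, identify each interval with $\Sigma^h$, and index the ordered pairs of intervals by $\beta\in G$. Identify $\mathcal C$ with $[n]$. Send $\bx_{\beta,i,r}$ to $\be_r\otimes\be_u$, where $u$ is the element $i$ of the first interval of $\beta$. Send $\by_{\beta,j,r}$ to $\be_r\otimes\be_v$, where $v$ is the element $j$ of the second interval. This local map takes the span of the $\bZ_{\beta,i,j}$ onto $\bI_n[q]$. Proposition \ref{prop:rules} proves the lemma with $a=4128$. \qed
\end{appendices}

\end{document}
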